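\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PV}{\mathrm{PV}}
\newcommand{\PVh}{\widehat{\mathrm{PV}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Obs}{\mathcal{O}}

\title{Testing Similarity Is Harder Than Estimating Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to decide whether two distributions on $k$ points are similar, in the sense that small perturbations turn one into the other. The total variation distance can be estimated to any fixed accuracy from $O(k/\log k)$ samples, fewer than are needed to learn the distributions. We prove that this saving does not extend to the Perturbed Variation or to the Earth Mover Distance. For every $\beta>0$ there is a fixed accuracy at which similarity testing requires $k/(\log k)^{\beta}$ samples, even if one distribution is known and all nonzero distances are $1$ or $2$. For every sample size $n\ge k$, we also determine the worst-case minimax risk of estimating either score: it is $\sqrt{k/n}$, up to a power of $\log\log k$. The proof constructs a transport problem whose value no low-degree polynomial approximates, even to constant accuracy, and composes such problems recursively.
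\end{abstract}

\section{Introduction}

Many comparisons of two data sets ask whether their sources are close, rather than identical. Harel and Mannor \cite{HM} formalized this question through the Perturbed Variation (PV). The PV is the mass that remains unmatched when every point may move a distance $\epsilon$ at no charge. They estimated it by a maximum matching between the two samples, and built tests of similarity on this estimate. The sample size that their analysis requires is proportional to the size of the domain. This is enough to learn both distributions, although only one number is wanted. Their lower bound concerns their own estimator, so it leaves open whether another procedure could do with fewer samples.

There is good reason to expect such a procedure. For $\epsilon=0$ the PV is the Total Variation distance (TV), and Valiant and Valiant \cite{VV1,VV2} showed that $\Theta(k/\log k)$ samples are necessary and sufficient to estimate the TV on $k$ points to a small fixed accuracy. The same saving of a factor $\log k$ holds for the entropy and the support size. For transport scores on a general $k$-point space, including the PV and the Earth Mover Distance (EMD), the known bounds are $\Omega(k/\log k)$, inherited from the TV, and $O(k)$, from the empirical distributions. This raises the question of whether the TV is already the hardest transport score.

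We show that it is not, and that no fixed power of $\log k$ can be saved at all fixed accuracies. Distinguishing $\PV=0$ from $\PV\ge\eta$ requires
\[
\frac{k}{(\log k)^{\beta(\eta)}}
\]
samples in the worst case, where $\beta(\eta)\to0$ polynomially as $\eta\to0$. The accuracy $\eta$ does not depend on $k$. The same bound holds for estimating the EMD in a space of bounded diameter, and for testing stochastic dominance on a partial order. It follows from a single theorem that covers all sample sizes. That theorem also shows that, when $n\ge k$, the matching estimator of \cite{HM} is minimax optimal up to a power of $\log\log k$.

\section{The Perturbed Variation on Finite Spaces}

\begin{definition}[\cite{HM}]
Let $P$ and $Q$ be distributions on a finite metric space $(\mathcal X,d)$, and let $\epsilon\ge0$. Then
\[
\PV(P,Q,\epsilon)=\min_{\mu}\ \Prob_{(X,Y)\sim\mu}[d(X,Y)>\epsilon],
\]
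where $\mu$ ranges over the couplings of $P$ and $Q$.
\end{definition}

The EMD is the minimum of $\E_\mu d(X,Y)$ over the same couplings. Let $S^\epsilon$ be the set of points within distance $\epsilon$ of $S$. The max-flow min-cut theorem gives the finite case of Strassen's formula \cite{Strassen}:
\begin{equation}\label{eq:dual}
\PV(P,Q,\epsilon)=\max_{S\subseteq\mathcal X}\ \big[P(S)-Q(S^\epsilon)\big].
\end{equation}

\begin{definition}
The sample complexity $n^*(k,\eta)$ is the least $n$ with the following property. For every $k$-point metric space and every $\epsilon$, some test based on $n$ i.i.d.\ samples from each of $P$ and $Q$ distinguishes $\PV(P,Q,\epsilon)=0$ from $\PV(P,Q,\epsilon)\ge\eta$, with both error probabilities at most $1/3$.
\end{definition}

Tests may be randomized, may depend on the space, and have no computational restrictions. Logarithms are natural.

\subsection{The Perturbed Variation on Partial Orders}\label{sec:poset}

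Our spaces come from finite partially ordered sets (posets). A subset $A$ of a poset $(V,\preceq)$ is an \emph{up-set} if $x\in A$ and $x\preceq y$ imply $y\in A$. For $f\in\mathbb R^V$, write $f(A)=\sum_{x\in A}f(x)$ and define
\[
F_V(f)=\max\{f(A): A\text{ is an up-set of }V\}.
\]
The empty set is an up-set, so
\begin{equation}\label{eq:basic}
0\le F_V(f)\le\sum_{x\in V}\max\{f(x),0\},\qquad |F_V(f)-F_V(f')|\le\|f-f'\|_1 .
\end{equation}

Let $\mathcal X_V=V\times\{1,2\}$. Put $(x,1)$ and $(y,2)$ at distance $1$ when $x\preceq y$, and put all other pairs of distinct points at distance $2$. This is a metric. Given distributions $P,Q$ on $V$, place $P$ on the first copy of $V$ and $Q$ on the second. The neighbors of $S\times\{1\}$ in the second copy form the smallest up-set containing $S$. Replacing $S$ by this up-set can only increase the bracket in (\ref{eq:dual}). Also, every unit of mass travels a distance $1$ or $2$. Hence
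\begin{equation}\label{eq:poset}
\PV(P,Q,1)=F_V(P-Q),\qquad \EMD(P,Q)=1+F_V(P-Q).
\end{equation}

\subsection{Estimation of the Perturbed Variation}

For two samples of size $n$, the matching estimator $\PVh$ of \cite{HM} is the PV between the empirical distributions. By (\ref{eq:dual}), the PV is $1$-Lipschitz in each argument with respect to the TV. An empirical distribution on $k$ points has expected TV error at most $\frac12\sqrt{k/n}$. Therefore
\begin{equation}\label{eq:upper}
\E|\PVh-\PV|\le\sqrt{k/n},\qquad\text{and so}\qquad n^*(k,\eta)\le\lceil 36k/\eta^2\rceil .
\end{equation}
Likewise, the empirical EMD has expected error at most $2\sqrt{k/n}$ in a space of diameter at most $2$.

\section{Related Work}

The closest results concern the TV. After \cite{VV1,VV2}, Jiao, Han and Weissman \cite{JHW} showed that its minimax error has order $\sqrt{k/(n\log n)}$ when $k/\log k\lesssim n\le k^{O(1)}$. Thus the best estimator with $n$ samples performs like the empirical one with $n\log n$ samples. Lower bounds in this literature use two priors with matching moments \cite{LNS,RRSS,WY}. We use a standard pair of this kind to start our recursion.

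For the EMD, Do Ba et al.\ \cite{DoBa} studied testing and estimation on cubes and trees. Beretta and Rubinstein \cite{BR} treat arbitrary costs on $k$ points with $\tilde O(k)$ samples, which is optimal up to logarithmic factors. Niles-Weed and Rigollet \cite{NWR} proved a lower bound of order $(n\log n)^{-1/d}$ on the unit cube by reduction from a TV problem; see also \cite{KW}. As far as we know, no previous lower bound for a bounded transport cost on $k$ points exceeds the order $k/\log k$ at fixed accuracy. The PV also appears in adversarial classification, where it determines the optimal robust risk \cite{BCM,PJ}. Aliakbarpour et al.\ \cite{AGPRY} prove an $\Omega(k/\log k)$ bound for testing monotonicity of a mass function on a poset, which is a different problem from the stochastic dominance in (\ref{eq:poset}).

Our construction borrows two ideas from complexity theory. The first is the Ruzsa--Szemer\'edi graph of Fischer et al.\ \cite{FLNRRS}, developed further in \cite{GKK}. Its vertices are lattice points, its edges are translations, and the level sets of a linear form single out one translation. We take the translations from a sample space with bounded independence, and replace the level sets by a bounded polynomial. The second is bounded indistinguishability and its connection to approximate degree and secret sharing \cite{BIVW}. Our recursion is an analogue of sharing the shares of a secret again. What has to be shown is that a transport problem can recover the secret while losing only a constant factor at each level, however large the privacy threshold is.

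\section{Analysis}\label{sec:analysis}

We state the results here and give the proofs of the two theorems in the supplementary material.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ and $k_0$ such that the following holds for all $k\ge k_0$ and $n\ge1$. Let
\begin{equation}\label{eq:eta}
\eta(n,k)=c\,\min\Big\{1,\sqrt{\tfrac kn}\Big\}\cdot\min\Big\{1,\frac{\log(2+k/n)}{\log\log k}\Big\}^{C}.
\end{equation}
There are a poset $V$ with at most $k/2$ elements and a distribution $P$ on $V$ such that, on the space $\mathcal X_V$, every test of
\[
\mathcal H_0:\ \PV(P,Q,1)=0\qquad\text{against}\qquad\mathcal H_1:\ \PV(P,Q,1)\ge\eta(n,k)
\]
that knows $P$ and uses $n$ i.i.d.\ samples from $Q$ has worst-case Type 1 and Type 2 errors summing to at least $0.9$.
\end{theorem}

Points of zero mass can be added to make the size of the space exactly $k$. The last factor in (\ref{eq:eta}) is a constant whenever $k/n$ is a positive power of $\log k$, however small the power. This gives the bound at fixed accuracy.

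\begin{corollary}\label{cor:samples}
Let $k\ge k_0$.
\begin{enumerate}
\item If $0<\eta\le c$, then $n^*(k,\eta)\ge k/(\log k)^{\beta}$, where $\beta=(\eta/c)^{1/C}$.
\item If $0<\eta\le\eta_k$, where $\eta_k=c(\log2/\log\log k)^C$, then $n^*(k,\eta)\ge\eta_k^2\,k/\eta^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $n=\lfloor k/(\log k)^\beta\rfloor$ in the first case and $n=\lfloor\eta_k^2k/\eta^2\rfloor$ in the second. In both cases $\eta(n,k)\ge\eta$, so $n^*(k,\eta)\ge n+1$.
\end{proof}

For every fixed $\eta<c$, the first bound exceeds the sample complexity of the TV by a power of $\log k$. The second matches (\ref{eq:upper}) up to a power of $\log\log k$.

The estimators that save a factor $\log k$ for the TV rely on polynomial approximation. The TV corresponds to a poset $U$ with no comparable pairs. In that case $F_U(f)/|U|$ is the average of $\max\{f(x),0\}$, and on $[-1,1]^U$ it can be approximated to any fixed accuracy with a degree that does not depend on $|U|$. The next theorem shows that this fails for general posets.

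\begin{theorem}\label{thm:moments}
There is an absolute constant $c_0\in(0,1)$ such that the following holds for every sufficiently large integer $D$. There are a poset $U$ with $|U|\le\exp(D^4)$ and two finitely supported laws $\nu_0,\nu_1$ on $[-1,1]^U$ such that every polynomial of total degree at most $D$ has the same mean under $\nu_0$ and $\nu_1$, and yet
\[
\E_{\nu_1}F_U(f)-\E_{\nu_0}F_U(f)\ge c_0|U| .
\]
\end{theorem}

It is essential that $c_0$ does not decrease with $D$. To see why, suppose that a small transport problem stores a bit in its value, and that its samples reveal this bit with probability only $e^{-u}$. We attach a constant number of copies of it below each element of $U$, and let their values supply the weights $f$. The samples then carry no information on whether $f$ came from $\nu_0$ or $\nu_1$, unless more than $D$ copies reveal their bits. With $D$ of order $u^{1/5}$, this has probability at most $\exp(-u^{6/5})$. Each step thus raises $u$ to a power, keeps the number of samples per point, and costs a constant factor in accuracy. A standard moment matching construction gives $u$ of order $(k/n)^{1/4}$, and we need $u$ of order $\log k$. When $k/n=(\log k)^\beta$, the number of steps depends only on $\beta$.

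\section{Statistical Inference}

Theorem \ref{thm:main} treats the two errors symmetrically. It therefore applies to both kinds of procedures in \cite{HM}: those with similarity as the null hypothesis, and those with similarity as the alternative. It also limits point estimates.

Let $\mathcal R(n,k)$ be the minimax expected absolute error of estimating the PV from $n$ samples of each distribution, maximized over $k$-point spaces and $\epsilon$. Define $\mathcal R_{\EMD}(n,k)$ in the same way, over spaces of diameter at most $2$.

\begin{corollary}\label{cor:risk}
For $k\ge k_0$, both $\mathcal R(n,k)$ and $\mathcal R_{\EMD}(n,k)$ are at least $\eta(n,k)/5$. In particular, there is an absolute constant $c'>0$ such that, for all $n\ge k$, both risks lie between
\[
\frac{c'}{(\log\log k)^{C}}\sqrt{\frac kn}\qquad\text{and}\qquad 2\sqrt{\frac kn}.
\]
\end{corollary}
\begin{proof}
Threshold an estimator of risk $r$ at $\eta(n,k)/2$. By Markov's inequality, the two errors of this test sum to at most $4r/\eta(n,k)$. Theorem \ref{thm:main} then gives $r\ge\eta(n,k)/5$. By (\ref{eq:poset}), the same argument applies to the EMD. The upper bounds are attained by the empirical estimators.
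\end{proof}

Confidence intervals are limited in the same way. Suppose that an interval has coverage $0.9$ for all $Q$, and accept $\mathcal H_0$ when it contains $0$. This test has Type 1 error at most $0.1$, so its worst-case Type 2 error is at least $0.8$. Hence, for some $Q$, the interval has length at least $\eta(n,k)$ with probability at least $1/2$. No method of bias correction avoids this.

Finally, $F_V(P-Q)=0$ says exactly that $Q$ stochastically dominates $P$. Theorem \ref{thm:main} is therefore also a lower bound for testing stochastic dominance of a known distribution, against alternatives in which some up-set violates it by $\eta(n,k)$.

\section{Discussion}

Allowing perturbations makes the PV less sensitive than the TV, but in the worst case it also makes the PV harder to estimate. Over general finite spaces, the logarithmic saving available for the TV is lost, and the simple matching estimator is close to optimal.

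Three limitations should be noted. First, we do not determine the exact order of $n^*(k,\eta)$ for fixed $\eta$. Our bounds leave a factor $(\log k)^{\beta(\eta)}$, and they leave a power of $\log\log k$ in the risk. Second, the hard spaces are constructed for the purpose. Like all finite metric spaces they embed isometrically in $\ell_\infty$, but the dimension grows with $k$, and we make no claim about a fixed dimension. Third, the constants are far from practical. A natural next question is whether $F_U/|U|$ can always be approximated to fixed accuracy in degree polylogarithmic in $|U|$. Theorem \ref{thm:moments} shows that some power of $\log|U|$ is necessary.

\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem \ref{thm:main}}

We first give one definition and three lemmas, and deduce the theorem from them. The lemmas are proved in Section \ref{sec:lemmas}. Theorem \ref{thm:moments} is proved independently in Section \ref{sec:moments}. With its constant $c_0$, fix
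\[
C_1=\sum_{j\ge1}2^{2-j}j^8,\qquad R=\max\{3\sqrt{C_1},\,4/c_0\},\qquad K=\big\lceil16(4R^2+1)/c_0^2\big\rceil .
\]

\begin{definition}[Gadget]
A gadget consists of a finite poset $V$, a fixed \emph{supply} $p\in[0,\infty)^V$, and two finitely supported laws $\pi_0,\pi_1$ of a \emph{demand} $q\in[0,\infty)^V$. Write $\E_b$ and $\Var_b$ for the mean and variance under $\pi_b$, and set
\[
\alpha_b=\E_bF_V(p-q),\qquad\gamma=\alpha_1-\alpha_0 .
\]
The \emph{observation} is a vector of counts that, given $q$, are independent Poisson variables with means $q(x)$, $x\in V$. Let $\Obs_b$ be its law when $q\sim\pi_b$. For positive $\ell,\rho,\kappa,u$, the gadget has \emph{type} $(\ell,\rho,\kappa,u)$ if the following hold with $M=\rho\ell$:
\begin{enumerate}
\item[(G1)] $|V|\le\ell\le e^{u/4}$;
\item[(G2)] $p(V)\le M$ and $\E_0q(V)=\E_1q(V)\le M$;
\item[(G3)] $\gamma\ge\kappa M$;
\item[(G4)] $\Var_bF_V(p-q)\le R^2\gamma^2$ and $\Var_b\,q(V)\le R^2\gamma^2$ for $b=0,1$;
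\item[(G5)] $\TV(\Obs_0,\Obs_1)\le e^{-u}$.
\end{enumerate}
\end{definition}

The parameter $\ell$ bounds the size, $\rho$ corresponds to the number of samples per point, $\kappa$ to the accuracy, and $u$ measures how well the bit $b$ is hidden. By (\ref{eq:basic}), $0\le\alpha_0<\alpha_1\le M$.

The first lemma provides starting gadgets, for small and for large samples.

\begin{lemma}\label{lem:seed}
(a) For every integer $m\ge16$ there is a gadget of type $(1,\,C_1m^{-4},\,1/(3C_1),\,m)$.

(b) For all $u\ge4$ and $\lambda\ge1$ there is a gadget of type $(2,\,\lambda,\,e^{-u}/(4\sqrt\lambda),\,u)$.
\end{lemma}

The second is the recursive step.

\begin{lemma}\label{lem:step}
There is an absolute constant $u_*\ge32$ with the following property. If $u\ge u_*$ and there is a gadget of type $(\ell,\rho,\kappa,u)$, then there is a gadget of type $(\ell',\,\rho,\,c_0\kappa/8,\,u^{6/5})$ with $\ell'\le e^{u/2}$.
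\end{lemma}

The third turns a gadget into a testing problem.

\begin{lemma}\label{lem:test}
Let $k$ be larger than an absolute constant, and let $n\ge k/\log k$. Suppose there is a gadget of type $(\ell,\rho,\kappa,u)$ with
\[
\ell\le10\sqrt k,\qquad\rho\ge16n/k,\qquad u\ge\log(100k).
\]
Then the conclusion of Theorem \ref{thm:main} holds with $\kappa/8$ in place of $\eta(n,k)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n'=\lceil k/\log k\rceil$ we have $2+k/n'\ge\log k$, so $\eta(n',k)=c$, the largest value of (\ref{eq:eta}). A test may ignore samples, so the theorem for $n'$ implies the theorem for all $n<n'$. We may therefore assume that $w=k/n$ is at most $\log k$.

If $w\ge16(u_*+1)^4$, start from Lemma \ref{lem:seed}(a) with $m=\lfloor(w/16)^{1/4}\rfloor$. Otherwise, start from Lemma \ref{lem:seed}(b) with $u=u_*$ and $\lambda=\max\{1,16/w\}$. For large $k$, either choice gives a gadget of type $(\ell_0,\rho,\kappa_0,u_0)$ with $\rho\ge16/w$, with $u_*\le u_0<\log(100k)$, and with
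\[
\log u_0\ge c_2\log(2+w),\qquad\kappa_0\ge c_2\min\{1,\sqrt w\},
\]
where $c_2>0$ is an absolute constant.

Apply Lemma \ref{lem:step} repeatedly. After $i$ steps, the type is $(\ell_i,\rho,\kappa_i,u_i)$, where $\log u_i=(6/5)^i\log u_0$ and $\kappa_i=(c_0/8)^i\kappa_0$. Let $L\ge1$ be the first index with $u_L\ge\log(100k)$. Since $u_{L-1}<\log(100k)$,
\[
\ell_L\le e^{u_{L-1}/2}\le10\sqrt k,\qquad (6/5)^{L}\le\frac65\cdot\frac{\log\log(100k)}{\log u_0}.
\]
Set $C=\log(8/c_0)/\log(6/5)$. Then
\[
\kappa_L=\kappa_0\,(6/5)^{-CL}\ge c_2\min\{1,\sqrt w\}\left(\frac{5c_2\log(2+w)}{6\log\log(100k)}\right)^{C}\ge8\,\eta(n,k),
\]
provided that $c$ is small enough. Lemma \ref{lem:test} completes the proof.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:seed}, \ref{lem:step} and \ref{lem:test}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:seed}]
(a) For $0\le j\le m$, let $\omega_j=\prod_{0\le i\le m,\,i\ne j}(j^4-i^4)^{-1}$. These are the coefficients of the divided difference at the nodes $j^4$. They alternate in sign, and
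\begin{equation}\label{eq:divided}
\sum_{j=0}^m\omega_j\,(j^4)^r=0,\qquad0\le r<m.
\end{equation}
Put $h_j=|\omega_j/\omega_0|$. For $j\ge1$, with products over $1\le i\le m$, $i\neq j$, we have
\[
h_j=\prod_i\frac{i^2}{|i^2-j^2|}\ \prod_i\frac{i^2}{i^2+j^2}
\le\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}\cdot2^{-(j-1)}\le2^{2-j}.
\]
By (\ref{eq:divided}) with $r=0$, the sums of $h_j$ over even and over odd $j$ have a common value $H$. The even sum shows that $1\le H\le3$.

Let $V$ be a single point with supply $t=m^{-4}$ and demand $q=tj^4\in[0,1]$. The index $j$ is drawn with probability $h_j/H$, from the even indices under $\pi_1$ and from the odd indices under $\pi_0$. Then $F_V(t-q)=t\cdot1_{[j=0]}$, so $\gamma=t/H\ge t/3$. By (\ref{eq:divided}), the moments of $q$ of order less than $m$ agree under the two laws. Also $\E_bq\le C_1t$ and $\E_bq^2\le C_1t^2$. This proves (G1)--(G4) with $M=C_1t$.

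For (G5), expand the Poisson probabilities as $e^{-q}q^l/l!=\sum_{r\ge l}(-1)^{r-l}\binom rl q^r/r!$. Summing over $l$ gives
\[
\TV(\Obs_0,\Obs_1)\le\frac12\sum_{r\ge m}\frac{2^r}{r!}\,|\E_0q^r-\E_1q^r|\le\frac{2^m}{m!}\le\Big(\frac{2e}{m}\Big)^m\le e^{-m}.
\]

(b) Let $V$ consist of two incomparable points, with supply $(\lambda,0)$. Put $\delta=e^{-u}\sqrt\lambda/2$. The demand is $(\lambda,\lambda-\delta)$ under $\pi_0$ and $(\lambda-\delta,\lambda)$ under $\pi_1$. Then $\alpha_0=0$ and $\alpha_1=\delta$, and (G1)--(G4) hold with $M=2\lambda$. Poisson laws with means $a$ and $a'$ have Hellinger affinity $\exp(-(\sqrt a-\sqrt{a'})^2/2)$, so their TV is at most $|\sqrt a-\sqrt{a'}|$. Hence $\TV(\Obs_0,\Obs_1)\le2\delta/\sqrt\lambda=e^{-u}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $(V,p,\pi_0,\pi_1)$ be the given gadget. Take $U,\nu_0,\nu_1$ from Theorem \ref{thm:moments} with $D=\lfloor2u^{1/5}\rfloor$, and write $B=|U|\le\exp(16u^{4/5})$. We choose $u_*$ large enough that the theorem applies and that
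\begin{equation}\label{eq:size}
2BK\le e^{u/4}.
\end{equation}

\emph{Construction.} The new poset $V'$ consists of $U$ and of disjoint copies $V_{x,i}$ of $V$, for $x\in U$ and $1\le i\le K$. We keep the orders within $U$ and within each copy. In addition, every element of $V_{x,i}$ lies below every $y\in U$ with $x\preceq y$. There are no other relations.

Each copy has supply $p$. Each element of $U$ has supply $0$ and the fixed demand $K(\alpha_0+\alpha_1)/2$. Under the new law $\pi'_b$, the demands on the copies are drawn in three stages:
\begin{enumerate}
\item Draw $f\sim\nu_b$.
\item Given $f$, draw independent bits $b_{x,i}$ with $\Prob(b_{x,i}=1\mid f)=(1+f(x))/2$.
\item Given the bits, draw the demands $q_{x,i}\sim\pi_{b_{x,i}}$ independently.
\end{enumerate}
Call the resulting supply and demand $p'$ and $q'$. Set $\ell'=2BK\ell$ and $M'=\rho\ell'=2BKM$.

\emph{Size and mass.} We have $|V'|\le B(K\ell+1)\le\ell'$. By (\ref{eq:size}) and $u\ge32$, we have $\ell'\le e^{u/2}\le\exp(u^{6/5}/4)$, which gives (G1). The total supply is at most $BKM$. The mean total demand of a copy does not depend on its bit. So the mean of $q'(V')$ does not depend on $b$, and it is at most $2BKM$. This gives (G2).

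\emph{Value.} An up-set of $V'$ consists of an up-set $A$ of $U$, together with an arbitrary up-set in each copy $V_{x,i}$ with $x\in A$. Maximizing within the copies first gives
\[
F_{V'}(p'-q')=F_U(v),\qquad\text{where}\quad v(x)=\sum_{i=1}^K\Big(F_V(p-q_{x,i})-\frac{\alpha_0+\alpha_1}{2}\Big).
\]
Given $f$, the $K$ terms of $v(x)$ are independent. Each has mean $\gamma f(x)/2$ and variance at most $(R^2+1/4)\gamma^2$. Therefore $v=\frac{K\gamma}2(f+\xi)$, where
\[
\E\,\xi(x)^2\le\frac{4R^2+1}{K}\le\frac{c_0^2}{16},\qquad\text{and hence}\qquad\big(\E\|\xi\|_1^2\big)^{1/2}\le\frac{c_0B}{4}.
\]
The function $F_U$ is positively homogeneous. By (\ref{eq:basic}) and Theorem \ref{thm:moments}, the new gap satisfies
\[
\gamma'\ge\frac{K\gamma}{2}\Big(c_0B-2\cdot\frac{c_0B}{4}\Big)=\frac{c_0BK\gamma}{4}\ge\frac{c_0\kappa}{8}M'.
\]
This is (G3).

\emph{Variances.} Since $0\le F_U(f+\xi)\le B+\|\xi\|_1$, the standard deviation of $F_{V'}(p'-q')$ is at most $BK\gamma\le4\gamma'/c_0\le R\gamma'$. Given the bits, the total demands of the copies are independent, and their means do not depend on the bits. Hence $\Var\,q'(V')\le BKR^2\gamma^2$. This is at most $R^2\gamma'^2$, because $K\ge16/c_0^2$. This gives (G4).

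\emph{Observations.} Put $s=e^{-u}$. By (G5) for the given gadget, there are probability laws $\Obs_*,\widetilde\Obs_0,\widetilde\Obs_1$ such that
\[
\Obs_j=(1-s)\Obs_*+s\,\widetilde\Obs_j,\qquad j=0,1.
\]
The observation of the new gadget can thus be generated as follows. Declare each of the $BK$ copies \emph{open} with probability $s$, independently of each other, of $f$ and of the bits. A closed copy produces counts with law $\Obs_*$, and an open copy produces counts with law $\widetilde\Obs_{b_{x,i}}$. The counts on $U$ have fixed means and are independent of everything else.

Condition on the set $I$ of open copies. The observation then depends on $b$ only through the bits in $I$. The probability of any particular assignment of these bits has the form
\[
\E_{\nu_b}\prod_{(x,i)\in I}\frac{1\pm f(x)}2 .
\]
If $|I|\le D$, this is the mean of a polynomial of degree at most $D$, so it does not depend on $b$. By a union bound and (\ref{eq:size}), the TV between the two new observation laws is therefore at most
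\[
\Prob(|I|>D)\le(BKs)^{D+1}\le\exp\Big(-\frac{3u}{4}\cdot2u^{1/5}\Big)\le\exp(-u^{6/5}).
\]
This is (G5).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $J=\lfloor k/(4\ell)\rfloor$. For large $k$ we have $J\ge k/(8\ell)\ge\sqrt k/80$. Put $Z=2JM$, so that $Z\ge\rho k/4\ge4n$. All $o(1)$ terms below tend to zero as $k\to\infty$, uniformly in the other parameters.

Form a poset $W$ from $J$ mutually incomparable copies of $V$, a greatest element $\top$, and a least element $\bot$. It has at most $k/4+2\le k/2$ elements. Each copy has supply $p$. Under the prior indexed by $b\in\{0,1\}$, the demands $q_1,\dots,q_J$ of the copies are independent with law $\pi_b$. With $T=J(\alpha_0+\alpha_1)/2\le JM$, the two extra elements receive the following fixed amounts:
\[
\begin{array}{c|cc}
&\text{supply}&\text{demand}\\ \hline
\top&0&T\\
\bot&Z-Jp(V)&Z-T-J\,\E_0q(V)
\end{array}
\]
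These are nonnegative by (G2). Denote the full supply and demand vectors by $\bar p$ and $\bar q$. The total supply is $Z$, and the total demand $Z'=\bar q(W)>0$ has mean $Z$ under both priors. Define $P=\bar p/Z$, which is deterministic, and $Q=\bar q/Z'$.

\emph{The priors respect the hypotheses.} Let $S=\sum_{i=1}^JF_V(p-q_i)$. By (G4) and Chebyshev's inequality, under prior $b$ the event
\begin{equation}\label{eq:good}
|S-J\alpha_b|\le J\gamma/8,\qquad|Z'-Z|\le J\gamma/8
\end{equation}
has probability at least $1-128R^2/J=1-o(1)$.

An up-set $A$ other than $\emptyset$ and $W$ consists of $\top$ and an arbitrary up-set in each copy. The maximum of $\bar p(A)-\bar q(A)$ over these sets is $S-T$. For every set $A$ we also have $|Q(A)-\bar q(A)/Z|\le|Z'-Z|/Z$. On the event (\ref{eq:good}), the maximum of $P(A)-Q(A)$ over these up-sets is therefore within $J\gamma/(4Z)$ of $(J\alpha_b-T)/Z$. The latter equals $-J\gamma/(2Z)$ for $b=0$ and $J\gamma/(2Z)$ for $b=1$. The up-sets $\emptyset$ and $W$ give the value $0$. By (\ref{eq:poset}), on this event
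\[
\PV(P,Q,1)=0\quad\text{if }b=0,\qquad\qquad\PV(P,Q,1)\ge\frac{J\gamma}{4Z}\ge\frac\kappa8\quad\text{if }b=1.
\]

\emph{The priors cannot be distinguished.} Suppose we observe independent Poisson counts with means $\bar q(x)$, $x\in W$. By (G5), the laws of these counts under the two priors have TV at most $Je^{-u}\le0.01$.

List the observed points, with multiplicity, in a uniformly random order. Given $\bar q$ and the length of the list, this is an i.i.d.\ sample from $Q$. On the event (\ref{eq:good}) we have $Z'\ge Z/2\ge2n$, since $\gamma\le M$. As $n\ge k/\log k$, the list has at least $n$ entries with probability $1-o(1)$.

Take any test with worst-case errors $e_0$ and $e_1$. Apply it to the first $n$ entries, and answer arbitrarily if there are fewer. Under prior $b$, this procedure errs with probability at most $e_b+o(1)$. Its two error probabilities sum to at least $1-0.01$. Hence $e_0+e_1\ge0.99-o(1)\ge0.9$.
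\end{proof}

\subsection{Proof of Theorem \ref{thm:moments}}\label{sec:moments}

Let $N=D^3$, and let $m$ be the least odd integer with $m\ge\sqrt N$. Write $|\cdot|$ for the Euclidean norm of a vector, and define
\[
\Lambda=\{a\in\mathbb Z^N:|a|\le12N\},\qquad z_\theta(a)=\frac{\langle\theta,a\rangle}{N}\quad\text{for }\theta\in\{-1,1\}^N .
\]
Then $|z_\theta(a)|\le12m$ on $\Lambda$. The set $\Lambda$ is invariant under changes of sign of the coordinates. So the distribution of $z_\theta(a)$, for $a$ uniform in $\Lambda$, does not depend on $\theta$. We use three lemmas, in which $D$ is assumed large.

\begin{lemma}\label{lem:slab}
There is an integer $j\in\{2,\dots,48\}$ such that, for every $\theta$, at least $|\Lambda|/1504$ points $a\in\Lambda$ satisfy $j\le z_\theta(a)<j+1$.
\end{lemma}
\begin{proof}
The map $(a,e)\mapsto2a+e$ is an injection from $\{a\in\Lambda:|a|<4N\}\times\{0,1\}^N$ into $\Lambda$. Hence at least half of the points of $\Lambda$ have $|a|\ge4N$.

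Condition on the absolute values of the coordinates of such a point. Then $z=z_\theta(a)$ is a weighted sum of independent uniform signs, with standard deviation $\sigma=|a|/N\in[4,12]$ and $\E z^4\le3\sigma^4$. The Paley--Zygmund inequality gives $\Prob(|z|\ge\sigma/2)\ge3/16$, and Chebyshev's inequality gives $\Prob(|z|>4\sigma)\le1/16$. By symmetry, $\Prob(2\le z\le48)\ge1/16$. Without the conditioning, this probability is at least $1/32$. One of the $47$ intervals $[j,j+1)$ therefore has probability at least $1/(32\cdot47)=1/1504$.
\end{proof}

\begin{lemma}\label{lem:poly}
There is an odd polynomial $g$ of degree $m$ such that $|g|\le1$ and $|g'|\le1/40$ on $[-12m,12m]$, and $g\ge1/60$ on $[1,49]$.
\end{lemma}
\begin{proof}
Let $g(z)=\sin\phi(z)$, where $\phi(z)=m\arcsin(z/(50m))$. Since $m$ is odd, $g$ is, up to sign, the Chebyshev polynomial $T_m(z/(50m))$. On $[-12m,12m]$ we have $1/50\le\phi'\le1/40$, which gives the bound on $g'$. On $[1,49]$ we then have $1/50\le\phi\le49/40<\pi/2$, so $g\ge\sin(1/50)\ge1/60$.
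\end{proof}

\begin{lemma}\label{lem:code}
There is a law $\chi$ on $\{-1,1\}^N$, with support $\mathcal C$, that has the following two properties.
\begin{enumerate}
\item Every polynomial of degree at most $mD$ has the same mean under $\chi$ as under the uniform law.
\item With probability $1-o(1)$ as $D\to\infty$, a uniform $\theta\in\{-1,1\}^N$ satisfies
\begin{equation}\label{eq:generic}
|\langle\theta,s\rangle|\le N/150\qquad\text{for all }s\in\mathcal C .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Carath\'eodory's theorem to the vector of all nonconstant multilinear monomials of degree at most $mD$. This gives a law with the first property and
\[
|\mathcal C|\le\sum_{i\le mD}\binom Ni\le(N+1)^{mD}=\exp\big(O(D^{5/2}\log D)\big)=e^{o(N)} .
\]
By Hoeffding's inequality, (\ref{eq:generic}) fails with probability at most $2|\mathcal C|\exp(-N/(2\cdot150^2))=o(1)$.
\end{proof}

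\begin{proof}[Proof of Theorem \ref{thm:moments}]
Take $j$, $g$, $\chi$ and $\mathcal C$ from the three lemmas. Let $U=\Lambda\times\{-,+\}$, with strict order relations
\[
(a,-)\prec(a',+)\qquad\text{if and only if}\qquad a-a'=2js\ \text{ for some }s\in\mathcal C,
\]
and no others. This is a poset with two levels. For large $D$ its size is at most $2(24N+1)^N\le\exp(D^4)$.

Put $\tau=1/120$. For $\theta\in\{-1,1\}^N$, define $f_\theta\in[-1,1]^U$ by
\[
f_\theta(a,-)=\frac{g(z_\theta(a))-\tau}{2},\qquad f_\theta(a,+)=\frac{g(z_\theta(a))+\tau}{2}.
\]
Let $\nu_1$ be the law of $f_\theta$ for uniform $\theta$, and let $\nu_0$ be its law for $\theta\sim\chi$. Each coordinate of $f_\theta$ is a polynomial of degree at most $m$ in $\theta$. By Lemma \ref{lem:code}, polynomials of degree at most $D$ in $f$ have the same mean under $\nu_0$ and $\nu_1$.

It remains to compare the values of $F_U$. By the sign symmetry of $\Lambda$, the number
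\[
S=\sum_{x\in U}\max\{f_\theta(x),0\}\le|U|
\]
does not depend on $\theta$.

\emph{Uniform $\theta$.} Suppose that $\theta$ satisfies (\ref{eq:generic}), and let $(a,-)\prec(a',+)$. Then $|z_\theta(a)-z_\theta(a')|\le2j/150\le96/150$. By Lemma \ref{lem:poly},
\[
|g(z_\theta(a))-g(z_\theta(a'))|\le\frac{96}{6000}<2\tau .
\]
Thus $f_\theta(a,-)\le f_\theta(a',+)$. It follows that $\{f_\theta>0\}$ is an up-set, and so $F_U(f_\theta)=S$. Since $F_U\ge0$ always, we obtain
\begin{equation}\label{eq:one}
\E_{\nu_1}F_U(f)\ge S-o(|U|).
\end{equation}

\emph{$\theta$ in $\mathcal C$.} For each $a\in\Lambda$ with $j\le z_\theta(a)<j+1$, put $a'=a-2j\theta$. Then
\[
|a'|^2=|a|^2-4jN\,(z_\theta(a)-j)\le|a|^2,
\]
so $a'\in\Lambda$ and $(a,-)\prec(a',+)$. Moreover, $z_\theta(a)\in[2,49]$ and $z_\theta(a')=z_\theta(a)-2j\in[-48,-1]$. Lemma \ref{lem:poly} gives
\[
f_\theta(a,-)\ge\tau/2,\qquad f_\theta(a',+)\le-\tau/2 .
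\]
These pairs are disjoint, and by Lemma \ref{lem:slab} there are at least $|\Lambda|/1504=|U|/3008$ of them. For any set $A$, the difference $S-f_\theta(A)$ is the sum of $|f_\theta|$ over the positive elements outside $A$ and the negative elements inside $A$. An up-set must either omit $(a,-)$ or contain $(a',+)$, so each pair contributes at least $\tau/2$ to this difference. Hence
\begin{equation}\label{eq:zero}
\E_{\nu_0}F_U(f)\le S-\frac{\tau}{6016}\,|U| .
\end{equation}

For large $D$, (\ref{eq:one}) and (\ref{eq:zero}) give the theorem with $c_0=10^{-6}<\tau/6016$.
\end{proof}

\end{document}
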